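\documentclass[11pt]{article}
\usepackage[a4paper,top=3cm,bottom=2cm,left=2cm,right=2cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bt}{\bm{t}}
\newcommand{\be}{\bm{e}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\col}{\mathrm{col}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
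\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{The Exact Price of Value-Dependent Missing Rows and Columns\\
in Transfer Learning for Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study transfer learning for matrix completion when whole rows and columns of the target go missing for reasons related to their measured values. Jalan, Jedra, Mazumdar, Mukherjee and Sarkar obtained entrywise squared error $O(\mu d^2\sigma^2\log(m+n)/N)$ from $N$ passively observed entries, for rank $d$, incoherence $\mu$, and a mask independent of the noise. We keep their distributions for the mask and the noise and drop only the independence. When most rows and columns are missing, the minimax error becomes $(2+o(1))\mu d^2\sigma^2H/N$, where $H$ is to first order the entropy of the mask. The rate $1/N$ thus degrades to $1/\sqrt N$ at best. We also find the minimax rate under every bound on the mutual information between mask and noise. The case of zero information answers their question about lower bounds at large incoherence. Finally, we determine the largest bias that selection can introduce while the data remain indistinguishable from their model. This second threshold is also sharp, and can be smaller than the first by an unbounded factor.
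\end{abstract}

\section{Introduction}

We ask how far the guarantees of transfer learning for matrix completion can be pushed when rows and columns are Missing Not-at-Random (MNAR).

Jalan et al.~\cite{JJM} consider an $m\times n$ target $Q$ of which only a noisy submatrix is seen, together with a rank-$d$ source $P$ whose singular subspaces contain those of $Q$. In their \emph{passive} setting each row is retained with probability $p$ and each column with probability $q$, so about $N=pqmn$ entries are seen. With an exact source, they show that least squares has entrywise squared error $O(\mu d^2\sigma^2\log(m+n)/N)$~\cite[Theorem 2.9]{JJM}. They prove a lower bound of order $d^2\sigma^2/N$ at constant incoherence~\cite[Theorem 2.12]{JJM}. They ask whether the lower bound extends to larger incoherence, and what happens under harder missingness structures such as dependent masks.

Their mask is MNAR in the sense usual in matrix completion: entries are not revealed independently of each other. It is nevertheless independent of the measurements. This can fail in their motivating example of microarrays. If a patient sample or a gene probe is discarded because of the intensities it produced, then the mask depends on the noise.

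It is not obvious that $Q$ can be estimated at all in that case. If single entries can be deleted according to their values, even a constant matrix is not identifiable. Deleting a row or a column is a much cruder operation, since one decision affects many entries. We determine exactly how much harm it can do.

\textbf{Contributions.} Our results are as follows.
\begin{itemize}
\item[(i)] We prove that \textbf{no source preserves the $1/N$ rate} once the mask may depend on the measurements (Proposition~\ref{prop:every}).
\item[(ii)] We obtain \textbf{matching minimax lower and upper bounds} in terms of the incoherence and of the mutual information between mask and noise (Theorem~\ref{thm:minimax}). When most rows and columns are missing and the dependence dominates the error, we get the \textbf{exact constant}. The estimator of~\cite{JJM} attains it, so no robust alternative does better.
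\item[(iii)] We find the \textbf{sharp threshold for undetectable bias}. Below it, selection can make the data look as if they came from the model of~\cite{JJM} with the wrong target (Theorem~\ref{thm:forge}). Above it this is impossible, and we construct a confidence set of the optimal radius (Theorem~\ref{thm:conf}).
\end{itemize}

\paragraph{Setup.} The source has singular vectors $U\in\RR^{m\times d}$ and $V\in\RR^{n\times d}$, with orthonormal columns. The target is $Q=U\Theta V^T$ for an arbitrary $\Theta\in\RR^{d\times d}$. This is the transfer model of~\cite{JJM}. We give the estimator $U$ and $V$ exactly, so our lower bounds also hold for a noisy or masked source. There are two random ingredients.
\begin{itemize}
\item[\emph{(i)}] \emph{Noise.} $\tilde Q=Q+\sigma Z$, where $Z$ has i.i.d.\ $\mathcal N(0,1)$ entries.
\item[\emph{(ii)}] \emph{Mask.} $M=(R,C)$, where $R\subseteq[m]$ contains each row with probability $p$ and $C\subseteq[n]$ contains each column with probability $q$, all independently of one another.
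\end{itemize}
The data are $M$ and the submatrix $\tilde Q_{RC}$. We do not assume that $M$ is independent of $Z$.

\subsection{Organization of the Paper}

Section~\ref{sec:main} states the results and explains the constructions. Section~\ref{sec:related} covers earlier work, and Section~\ref{sec:conclusion} lists what remains open. All proofs are in Appendix~\ref{app:proofs}.

\subsection{Notation and Problem Setup}

We write $\wedge$ for minimum, $\|\cdot\|_2$ for the Euclidean and operator norms, $\|\cdot\|_{\max}$ for the largest absolute entry, and $\|\cdot\|_{2\to\infty}$ for the largest row norm. The rows of $U$ indexed by $R$ form $U_R$, and $\col(\cdot)$ is the column space. The standard normal density and upper tail are $\phi$ and $\bar\Phi$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, and logarithms are natural. Put
\[
k=pm,\qquad l=qn,\qquad N=kl,\qquad H_r=k\log\tfrac1p,\qquad H_c=l\log\tfrac1q,\qquad H=H_r+H_c .
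\]
The Shannon entropy of $M$ lies between $H$ and $H+k+l$.

\begin{defn}[Mechanisms]
A \emph{mechanism} $\pi$ is a joint law of $(M,Z)$ with the marginals above. Let $\Pi(J)$ be the set of mechanisms with mutual information $\MI(M;Z)\le J$, and let $\Pi=\Pi(\infty)$. The law of the data is denoted $\PP_{Q,\pi}$.
\end{defn}

The only member of $\Pi(0)$ is the independent mechanism $\pi_0$ of~\cite{JJM}. The class $\Pi$ is the MNAR class with prescribed marginals of Ma et al.~\cite[Eq.~(3)]{MVB}. Worst cases are taken over pairs $(Q,\pi)$, so selection may depend on $Q$ as well.

\begin{defn}[Incoherent sources]
For $\mu_U,\mu_V\ge2$ let $a^2=\mu_Ud/m$ and $b^2=\mu_Vd/n$. Let $\cU$ be the set of pairs $(U,V)$ with $\|U\|_{2\to\infty}\le a$ and $\|V\|_{2\to\infty}\le b$. With $\mu=\mu_U\mu_V$, our unit of error is
\[
\tau^2:=\frac{\mu d^2\sigma^2}{N}=\frac{a^2b^2\sigma^2}{pq}.
\]
\end{defn}

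\begin{assumption}\label{ass:main}
Throughout, $p,q\le0.99$ and
$\omega:=\frac{k}{\mu_Ud\log(2d)}\wedge\frac{l}{\mu_Vd\log(2d)}$
is at least a large absolute constant $\omega_0$.
\end{assumption}

The condition on $\omega$ is that of~\cite[Theorem 2.9]{JJM}, with $\log m$ and $\log n$ relaxed to $\log(2d)$. The \emph{sparse regime} means any sequence of problems with $p,q\to0$ and $\omega\to\infty$. The rank, the incoherence and the aspect ratios may vary freely along it. All limits refer to this regime.

A mask can be empty and $\Theta$ is unbounded, so, as in~\cite{JJM}, degenerate masks must be excluded.

\begin{defn}[Nondegeneracy]
Let $\kappa=\omega^{-1/3}$. The set $\cE$ consists of the masks for which
\[
\|p^{-1}U_R^TU_R-I_d\|_2,\qquad \|q^{-1}V_C^TV_C-I_d\|_2,\qquad \big||R|/k-1\big|,\qquad \big||C|/l-1\big|
\]
are all at most $\kappa$. We also write $\cE$ for the event $M\in\cE$.
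\end{defn}

The probability of $\cE$ does not depend on the mechanism. It is at least $1-10^{-5}$, and it tends to $1$ in the sparse regime (Appendix~\ref{app:prelim}). The entrywise minimax risk is
\[
\cR_{\max}(J)=\sup_{(U,V)\in\cU}\ \inf_{\hat Q}\ \sup_{\Theta,\ \pi\in\Pi(J)}\EE_{Q,\pi}\big[\|\hat Q-Q\|_{\max}^2\one_\cE\big].
\]
We define $\cR_F(J)$ in the same way for the loss $\frac1{mn}\|\hat Q-Q\|_F^2$.

\section{Main Findings}\label{sec:main}

We begin by showing that the $1/N$ rate is lost whatever the source is.

\begin{prop}[No Source Preserves the Rate]\label{prop:every}
For every $(U,V)\in\cU$,
\[
\inf_{\hat Q}\sup_{\Theta,\ \pi\in\Pi}\EE_{Q,\pi}\big[\|\hat Q-Q\|_{\max}^2\one_\cE\big]\ \gtrsim\ \frac{d\sigma^2H}{N}\ \gtrsim\ \frac{d\sigma^2}{\sqrt N}.
\]
\end{prop}

The mechanisms in the proof are simple quality filters. Up to transposition, the columns are chosen blindly, and each row is then kept with a probability that depends only on its own measurements.

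\subsection{Minimax Rates for Passive Sampling}

The estimator of~\cite{JJM} is $\hat Q_{\rm LS}=U\hat\Theta V^T$, where $\hat\Theta$ minimizes $\|\tilde Q_{RC}-U_R\Theta V_C^T\|_F$. Our first theorem shows that it cannot be improved.

\begin{theorem}[Minimax Risk at Every Level of Dependence]\label{thm:minimax}
Let $L=d\wedge\log(mn/\mu)$. For every $J\in[0,\infty]$,
\[
\cR_{\max}(J)\asymp\frac{\mu d^2\sigma^2}{N}\big(L+(J\wedge H)\big),\qquad
\cR_F(J)\asymp\frac{\sigma^2}{N}\big(d^2+(J\wedge H)\big).
\]
In the sparse regime,
\begin{align*}
\cR_{\max}(J)&=(2+o(1))\,\frac{\mu d^2\sigma^2}{N}\,(J\wedge H)&&\text{if }L=o(J),\\
\cR_F(J)&=(2+o(1))\,\frac{\sigma^2}{N}\,(J\wedge H)&&\text{if }d^2=o(J\wedge H).
\end{align*}
All upper bounds are attained by $\hat Q_{\rm LS}$, which does not use $J$.
\end{theorem}

In particular, with no restriction on the mechanism,
\[
\cR_{\max}(\infty)=(2+o(1))\,\mu d^2\sigma^2\Big(\frac{\log(1/p)}{l}+\frac{\log(1/q)}{k}\Big).
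\]
Under independence, the error is small once the \emph{product} $kl$ is large compared with $\mu d^2\sigma^2L$. Without independence, $k$ and $l$ must \emph{each} be large compared with $\mu d^2\sigma^2$. Active sampling is unaffected, because its mask is fixed before the target is measured. It therefore has a polynomial advantage even for incoherent sources.

\begin{remark}[Large Incoherence]
The case $J=0$ answers the question that follows~\cite[Theorem 2.12]{JJM}. The mean-squared risk is of order $d^2\sigma^2/N$ at every incoherence allowed by Assumption~\ref{ass:main}. The entrywise risk pays the full factor $\mu_U\mu_V$, and the factor $\log(m+n)$ in their upper bound can be lowered to $L$ and no further.
\end{remark}

\begin{remark}[Dependent Masks]
Our upper bound, Eq.~\eqref{eq:upper}, holds for an arbitrary law of $M$. For this bound, dependence \emph{among} the row and column indicators matters only through the probability of $\cE$. Dependence on the \emph{noise} is different: the entrywise rate of the independent model survives if and only if $J\lesssim L$.
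\end{remark}

\subsection{Lower Bound for Undetectable Selection}

A practitioner might hope to avoid the slow rate by checking the fit. If the residuals look like independent Gaussian noise, one would then trust the error bars of the independent model. We now show that no such check works.

Transposing if necessary, assume $H_r\ge H_c$, and define
\begin{equation}\label{eq:Hstar}
\beta=\log\frac1p,\qquad \Lambda=\log\frac{H_r}{H_c},\qquad
H_*=H_c+k\Big(\sqrt{\beta+\Lambda}-\sqrt\Lambda\Big)^2\ \le H .
\end{equation}

\begin{theorem}[Undetectable Bias]\label{thm:forge}
Fix $\delta\in(0,1)$. In the sparse regime there are $(U,V)\in\cU$, a matrix $\Delta$ of the form $U\Theta V^T$, and mechanisms $\pi_+,\pi_-\in\Pi$ such that
\[
\|\Delta\|_{\max}\ge(1-\delta)\,\tau\sqrt{2H_*},\qquad
\frac{\|\Delta\|_F}{\sqrt{mn}}\ge(1-\delta)\,\sigma\sqrt{\frac{2H_*}{N}},
\]
and, for both signs,
\[
\sup_Q\ \TV\big(\PP_{Q\pm\Delta,\,\pi_\pm},\ \PP_{Q,\pi_0}\big)\to0 .
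\]
\end{theorem}

Suppose that a confidence set covers the target with probability $1-\alpha$ under every mechanism. By Theorem~\ref{thm:forge}, it contains both $Q+\Delta$ and $Q-\Delta$ with probability at least $1-2\alpha-o(1)$ under $\PP_{Q,\pi_0}$. Its entrywise radius is then at least $(1-\delta)\tau\sqrt{2H_*}$, \emph{even when the mask is in fact independent}.

We build the mechanisms backwards. We draw the mask first and place shifted Gaussian noise on $R\times C$. We then fill in the hidden entries so that the whole matrix, viewed without the mask, looks like standard noise. When $H_r\asymp H_c$, it suffices to extend the shift to a centered rank-one matrix. When $H_r\gg H_c$, we give the hidden rows a non-Gaussian law that cancels the shift of the observed rows. The cancellation fails in the far tail, which leaves a few exceptional rows. These are unusual only along a direction determined by $C$, and the entropy of $C$ is enough to conceal that direction. This is how the ratio $H_r/H_c$ enters Eq.~\eqref{eq:Hstar}.

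\subsection{Inference Framework}

Next we construct a confidence set that matches Theorem~\ref{thm:forge}. If $\Lambda$ is small compared with $\beta$, then $H_*$ is close to $H$, and a ball around $\hat Q_{\rm LS}$ suffices. Otherwise that ball is too wide, and we use the tails of the row residuals.

\paragraph{Tail Confidence Set.}
\begin{enumerate}
\item Set $B=\Lambda^2H_c$. Choose $x>0$ so that $m\,\EE(|g|-x)_+^2=B$, where $g\sim\mathcal N(0,1)$.
\item For a vector $\bz$, let $D(\bz)=\big(\sum_i(|z_i|-x)_+^2\big)^{1/2}$.
\item Return the convex set of all $Q'=U\Theta'V^T$ such that
\begin{equation}\label{eq:set}
D\big(\sigma^{-1}(\tilde Q-Q')_{RC}\,\bv\big)\le8\sqrt B\quad\text{for every unit vector }\bv\in\col(V_C).
\end{equation}
\end{enumerate}

\begin{theorem}[Optimal Confidence Sets]\label{thm:conf}
Fix $\delta\in(0,1)$. In the sparse regime, for any $(U,V)\in\cU$, there is a set $\cS$ computed from the data and $U,V,\sigma,p,q$ such that
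\[
\inf_{Q}\inf_{\pi\in\Pi}\PP_{Q,\pi}[Q\in\cS]\to1
\qquad\text{and}\qquad
\inf_Q\PP_{Q,\pi_0}\Big[\sup_{Q'\in\cS}\|Q'-Q\|_{\max}\le(1+\delta)\,\tau\sqrt{2H_*}\Big]\to1 .
\]
\end{theorem}

If $\|Q'-Q\|_{\max}>(1+\delta)\tau\sqrt{2H_*}$, the event $\{Q'\in\cS\}$ shows that $\TV(\PP_{Q',\pi},\PP_{Q,\pi_0})\to1$ for every mechanism $\pi$. Hence $\tau\sqrt{2H_*}$ is the sharp threshold for undetectable entrywise bias.

\begin{remark}[The Two Thresholds]
Let $m=n$. If $k=l$ then $H_*=H$, so the entire minimax error can be inflicted without leaving a trace. If $k=n^{\alpha_1}$ and $l=n^{\alpha_2}$ with $0<\alpha_2<\alpha_1<1$, then
\[
H\sim(1-\alpha_1)\,k\log n,\qquad H_*\sim\big(\sqrt{1-\alpha_2}-\sqrt{\alpha_1-\alpha_2}\big)^2\,k\log n .
\]
If $k=n/\log n$ and $l=\sqrt n$, then $H_*/H\sim\log\log n/(2\log n)\to0$.
\end{remark}

\section{Related Work}\label{sec:related}

\textbf{Matrix completion with side information.} The closest work is~\cite{JJM}, from which we take the model, the estimator and the idea of restricting to nondegenerate masks. Later papers treat inexact side information~\cite{YM}, side information with blockwise missingness~\cite{ACY}, and informative missingness~\cite{CNXZ}. We know of no earlier minimax result in which the choice of whole rows and columns may depend on the realized noise.

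\textbf{Value-dependent missingness.} Ma et al.~\cite{MVB} develop a minimax theory for i.i.d.\ samples under value-dependent missingness; see also~\cite{DKP}. The rejection sampling in Lemma~\ref{lem:filter} is a standard device in that literature. Confidence intervals that must be valid under contamination, yet short in its absence, are studied in~\cite{LG,MVGS}, and Theorem~\ref{thm:conf} follows that formulation. The observation that selection cannot create tail mass is also used in~\cite{MVB}. In our problem the rows and columns are selected together, so the observed rows are not an i.i.d.\ sample. Selecting columns \emph{can} create tail mass in the row averages, and $H_*$ measures how much.

\textbf{Selection bias.} Bounding selection bias by mutual information is due to Russo and Zou~\cite{RZ}, and our upper bound for least squares applies their principle. Protecting against all selections simultaneously is the approach of~\cite{BBB}. The largest average of a submatrix of Gaussian noise is studied in~\cite{SN,BDN}. That quantity governs the bias of one particular statistic, whereas our lower bounds apply to every estimator.

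\textbf{Submatrix detection.} Butucea and Ingster~\cite{BI} show that a planted $k\times l$ block of mean $\theta$ is undetectable when $\theta^2N\le(2-\delta)H$, provided that $H_r\asymp H_c$, $\theta^2Npq\to0$, and a mild condition on $p,q$ holds. See~\cite{KC,GM} for recent refinements. In that problem the entries outside the block are pure noise, while we are free to design them. The balanced case of Theorem~\ref{thm:forge} uses a truncated second moment in the manner of~\cite{BI,BMV,PWBM}, and centering removes the condition $\theta^2Npq\to0$. The unbalanced case uses hidden-direction distributions, as in~\cite{DKS}. A difference of square roots like that in Eq.~\eqref{eq:Hstar} is familiar from sparse mixture detection~\cite{DJ}.

\section{Conclusion and Future Work}\label{sec:conclusion}

When most rows and columns are missing, each nat that the mask carries about the noise adds $2\mu d^2\sigma^2/N$ to the entrywise minimax risk, to first order, until the entropy of the mask is used up (Theorem~\ref{thm:minimax}). A fraction $H_*/H$ of the largest possible cost can be hidden from every test (Theorems~\ref{thm:forge} and~\ref{thm:conf}).

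Three questions remain. Our exact constants need $p,q\to0$, and for fixed $p,q$ we determine only the order of the risk. Our upper bounds assume an exact source, and the confidence set also uses $\sigma$. Finally, the set in Eq.~\eqref{eq:set} is convex, but we do not know how to test membership in time polynomial in $d$.

\appendix
\section{Proofs and Additional Results}\label{app:proofs}

By rescaling we take $\sigma=1$. The letter $G$ always denotes a matrix with i.i.d.\ standard Gaussian entries.

\subsection{Preliminaries}\label{app:prelim}

We use three standard results.

\begin{lemma}[\cite{BLM,Ver}]\label{lem:gauss}
If $F$ is $1$-Lipschitz, then $\mathrm{Var}\,F(G)\le1$ and $\PP[F(G)\ge\EE F(G)+y]\le e^{-y^2/2}$ for $y\ge0$. If $G$ is $r\times s$, then $\EE\|G\|_2\le\sqrt r+\sqrt s$.
\end{lemma}

\begin{lemma}[\cite{Tal}]\label{lem:T2}
Any random matrix $X$ can be coupled with $G$ so that $\EE\|X-G\|_F^2\le2\,\mathrm{KL}(\mathrm{law}(X)\,\|\,\mathrm{law}(G))$.
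\end{lemma}

\begin{lemma}[\cite{Tro}]\label{lem:chernoff}
Let $X_i\succeq0$ be independent $d\times d$ matrices with $\|X_i\|_2\le a^2$ and $\sum_i\EE X_i=pI_d$. For $\kappa\in(0,1)$, we have $\PP[\|\sum_iX_i-pI_d\|_2>\kappa p]\le2d\exp(-\kappa^2p/(3a^2))$.
\end{lemma}

Apply Lemma~\ref{lem:chernoff} to the two Gram matrices and, in dimension one, to $|R|$ and $|C|$. This gives $\PP[\cE^c]\le4(2d)^{1-\omega^{1/3}/3}$. We fix $\omega_0$ so that $\PP[\cE^c]\le10^{-5}$ and $\kappa\le1/10$. Note that $d\le(k\wedge l)/\omega$ and $k+l\lesssim H$. In the sparse regime $k+l=o(H)$, and hence $d=o(H)$.

The following source turns a constant shift of the observed block into a large error at one hidden entry.

\begin{lemma}[A Hard Source]\label{lem:hard}
There is $(U,V)\in\cU$ with $\|U\|_{2\to\infty}=a$ and $\|V\|_{2\to\infty}=b$ that has the following property. For every $\theta\ge0$, some $\Delta_\theta=U\Theta V^T$ equals $\theta$ at all entries outside row $1$ and column $1$, and satisfies $\|\Delta_\theta\|_{\max}\ge\theta\tau\sqrt N$ and $\|\Delta_\theta\|_F\ge\theta\sqrt{mn}$.
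\end{lemma}

\begin{proof}
Let the first column of $U$ be $(a,u_*,\dots,u_*)^T$, where $u_*^2=(1-a^2)/(m-1)\le1/m$. Let the other columns vanish in row $1$. On the remaining rows, let them be $d-1$ nonconstant vectors of the orthonormal discrete cosine basis of $\RR^{m-1}$, whose squared entries are at most $2/(m-1)$. Then $U^TU=I_d$, and row $1$ has norm $a$. Since $m\ge2d$, every other row has squared norm at most $(2d-1)/(m-1)\le2d/m\le a^2$.

Define $V$ and $v_*$ likewise, and set $\Delta_\theta=\theta U\be_1\be_1^TV^T/(u_*v_*)$. Its Frobenius norm is $\theta/(u_*v_*)\ge\theta\sqrt{mn}$. Its $(1,1)$ entry is at least $\theta ab\sqrt{mn}=\theta\tau\sqrt N$.
\end{proof}

Finally, when $H_r\ge H_c$ put $x_*=\sqrt{2(\beta+\Lambda)}$ and $t_*=x_*-\sqrt{2\Lambda}$. Direct calculation gives
\begin{equation}\label{eq:ids}
H_*=H_c+\frac{kt_*^2}2,\qquad x_*t_*-\frac{t_*^2}2=\beta,\qquad \beta\le x_*t_*\le2\beta,\qquad me^{-x_*^2/2}=\frac{H_c}\beta .
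\end{equation}
In particular $kt_*^2\ge k\beta^2/x_*^2=H_ce^\Lambda/(2+2\Lambda/\beta)$. Since $\beta\to\infty$ in the sparse regime,
\begin{equation}\label{eq:cases}
H_*\sim H\ \text{ if }\Lambda=O(1),\qquad\qquad 2H_*\sim kt_*^2\ \text{ if }\Lambda\to\infty .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:every}}

We use the two-point method. The \emph{overlap} of two data laws is the mass that their minimum assigns to $\cE$. For any norm, $\|X-\Delta\|^2+\|X+\Delta\|^2\ge2\|\Delta\|^2$. So if $\PP_{\Delta,\pi_+}$ and $\PP_{-\Delta,\pi_-}$ have overlap $\zeta$, every estimator satisfies
\begin{equation}\label{eq:twopoint}
\max_{\pm}\ \EE_{\pm\Delta,\pi_\pm}\big[\|\hat Q\mp\Delta\|^2\one_\cE\big]\ge\zeta\|\Delta\|^2 .
\end{equation}
Define $t_p$ by $2\bar\Phi(t_p)=p$. Then $t_p^2\sim2\log(1/p)$ as $p\to0$, and $t_p^2\gtrsim\log(1/p)$ for all $p\le0.99$.

\begin{lemma}[Row Filters]\label{lem:filter}
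For any matrix $\Delta$ there are $\pi_\pm\in\Pi$ such that $\PP_{\Delta,\pi_+}$ and $\PP_{-\Delta,\pi_-}$ agree on the event that $\|\Delta_{iC}\|_2\le t_p$ for all $i\in R$.
\end{lemma}

\begin{proof}
Draw $C$ independently of $Z$. Let $f_i^\pm$ be the density of $\mathcal N(\pm\Delta_{iC},I)$ on $\RR^C$, and let $o_i=\int f_i^+\wedge f_i^-=2\bar\Phi(\|\Delta_{iC}\|_2)$. Thus $o_i\ge p$ exactly when $\|\Delta_{iC}\|_2\le t_p$.

If $o_i<p$, keep row $i$ with probability $p$. If $o_i\ge p$, then under the hypothesis $\pm\Delta$ keep it with probability
\[
\frac p{o_i}\cdot\frac{(f_i^+\wedge f_i^-)(\tilde Q_{iC})}{f_i^\pm(\tilde Q_{iC})}\le1 .
\]
Given $C$, the rows are kept independently, each with probability $p$. So $M$ has the required law. A kept row with $o_i\ge p$ has density $(f_i^+\wedge f_i^-)/o_i$ under both hypotheses.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:every}]
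Assume $H_r\ge H_c$. Take $\bu\in\col(U)$ with $\|\bu\|_\infty=1$, and a unit vector $\bv\in\col(V)$ with $\|\bv\|_\infty=\|V\|_{2\to\infty}\ge\sqrt{d/n}$. Let $\Delta=t_p\bu\bv^T/\sqrt{2q}$. On $\cE$ we have $\|\bv_C\|_2^2\le2q$, so Lemma~\ref{lem:filter} gives overlap $\PP[\cE]$. Also $\|\Delta\|_{\max}^2\ge dt_p^2/(2l)\gtrsim dH_r/N$. Eq.~\eqref{eq:twopoint} proves the first inequality. The second holds because $H\gtrsim k+l\ge2\sqrt N$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}}

\paragraph{Upper bounds.} Fix a mask $M\in\cE$, and let $A_R=U_R^TU_R$ and $A_C=V_C^TV_C$. The error $\hat Q_{\rm LS}-Q$ equals
\[
E_M(Z):=UA_R^{-1/2}\,Y_M(Z)\,A_C^{-1/2}V^T,\qquad Y_M(Z):=(U_RA_R^{-1/2})^TZ_{RC}\,(V_CA_C^{-1/2}).
\]
The two matrices in parentheses have orthonormal columns. So $Y_M$ is $1$-Lipschitz, and $Y_M(G)$ is a standard Gaussian $d\times d$ matrix. With $\tau'=\tau/(1-\kappa)$,
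\[
\|E_M(Z)\|_{\max}\le\tau'\|Y_M(Z)\|_2,\qquad
\frac{\|E_M(Z)\|_F}{\sqrt{mn}}\le\frac{\|Y_M(Z)\|_F}{(1-\kappa)\sqrt N}.
\]
Hence $Z\mapsto\|E_M(Z)\|_{\max}$ is $\tau'$-Lipschitz, and $\EE\|E_M(G)\|_{\max}^2\lesssim\tau^2d$.

Let $\bu_i,\bv_j$ be the rows of $U,V$. The entries of $E_M(G)/\tau'$ are centered Gaussians with variances $s_{ij}^2\le\|\bu_i\|_2^2\|\bv_j\|_2^2/(ab)^2\le1$. These variances sum to at most $d^2/(ab)^2=mn/\mu$. For $y=2\log(mn/\mu)$ and $g\sim\mathcal N(0,1)$,
\[
\EE\|E_M(G)/\tau'\|_{\max}^2\le y+\sum_{i,j}s_{ij}^2\,\EE(g^2-y)_+\le y+\frac{mn}\mu\cdot4e^{-y/2}=y+4 .
\]
Together, these bounds give
\begin{equation}\label{eq:fixedmask}
\EE\|E_M(G)\|_{\max}^2\lesssim\tau^2L\qquad\text{for every fixed }M\in\cE .
\end{equation}
Now let $(M,Z)$ have any joint law in which $Z$ is standard Gaussian. Apply Lemma~\ref{lem:T2} conditionally on $M$. We obtain a matrix $G$, independent of $M$, with $\EE\|Z-G\|_F^2\le2\,\MI(M;Z)$. By Minkowski's inequality,
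\begin{equation}\label{eq:upper}
\begin{aligned}
\EE\big[\|\hat Q_{\rm LS}-Q\|_{\max}^2\one_\cE\big]^{1/2}&\le\frac{\tau}{1-\kappa}\Big(O(\sqrt L)+\sqrt{2\,\MI(M;Z)}\Big),\\
\EE\big[\tfrac1{mn}\|\hat Q_{\rm LS}-Q\|_F^2\one_\cE\big]^{1/2}&\le\frac{d+\sqrt{2\,\MI(M;Z)}}{(1-\kappa)\sqrt N}.
\end{aligned}
\end{equation}
For $\pi\in\Pi(J)$ we have $\MI(M;Z)\le J\wedge(H+k+l)$. All four upper bounds follow, using $L\le d=o(H)$ in the sparse regime.

\paragraph{Lower bounds for $J=0$.} Give $\Theta$ i.i.d.\ $\mathcal N(0,2/(pq))$ entries. Under $\pi_0$, on $\cE$, the posterior is Gaussian with covariance
\[
\big(A_C\otimes A_R+\tfrac{pq}2I\big)^{-1}\succeq\tfrac1{2pq}I .
\]
A squared norm is convex and even. By Jensen's inequality, the posterior expected loss of any estimate is therefore at least $\EE\|UGV^T\|^2/(2pq)$. For the Frobenius norm this gives $\cR_F(0)\gtrsim d^2/N$.

For the max norm, assume by symmetry that $m/\mu_U\ge n/\mu_V$. Take $V$ from Lemma~\ref{lem:hard}. Let $h=\lceil a^{-2}\rceil\le2a^{-2}$. Form $U$ by stacking $h^{-1/2}O_1,\dots,h^{-1/2}O_h$, for orthogonal $d\times d$ matrices $O_j$, and padding with zero rows. There is room because $hd\le m/\mu_U+d\le m$. Then $(U,V)\in\cU$, and for $\bg\sim\mathcal N(0,I_d)$,
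\[
\EE\|UGV^T\|_{\max}^2\ge\tfrac12a^2b^2\,\EE\max_j\|O_j\bg\|_\infty^2 .
\]
The last expectation is $\gtrsim\log(2d)$ for every choice of the $O_j$.

Now let the $O_j$ be independent and Haar distributed. The first coordinates of the $O_j\bg$ are then jointly distributed as $\|\bg\|_2\,z_{j1}/\|\bz_j\|_2$, for independent $\bz_j\sim\mathcal N(0,I_d)$. Let $X=\max_jz_{j1}^2$, so that $X\gtrsim\log(2h)$ with probability at least $1/2$. The other coordinates of the maximizing $\bz_j$ are independent of $X$. By Jensen's inequality, the Haar average of the expectation is at least
\[
d\,\EE\frac X{X+d}\ge\tfrac12\EE[X\wedge d]\gtrsim d\wedge\log(2h).
\]
So for some choice of the $O_j$ the expectation is $\gtrsim d\wedge\log(hd)$. Since $hd\ge m/\mu_U\ge\sqrt{mn/\mu}$, we get $\cR_{\max}(0)\gtrsim\tau^2L$. Both risks are nondecreasing in $J$, so these lower bounds hold for every $J$.

\paragraph{Lower bounds for $J>0$.} Assume $H_r\ge H_c$, and use the source of Lemma~\ref{lem:hard}. Suppose that $\PP_{\Delta_\theta,\pi_+}$ and $\PP_{-\Delta_\theta,\pi_-}$ have overlap $\zeta$. Let $\eta=1\wedge\frac J{H+k+l}$. Mutual information is convex among laws with fixed marginals, so the mechanisms $\eta\pi_\pm+(1-\eta)\pi_0$ lie in $\Pi(J)$. They give overlap at least $\eta\zeta$. By Eq.~\eqref{eq:twopoint},
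\begin{equation}\label{eq:mix}
\cR_{\max}(J)\ge\eta\zeta\,\tau^2N\theta^2,\qquad \cR_F(J)\ge\eta\zeta\,\theta^2 .
\end{equation}
Take $\theta=t_p/\sqrt{(1+\kappa)l}$ and the mechanisms of Lemma~\ref{lem:filter}. The two laws agree on $\cE\cap\{1\notin R,\ 1\notin C\}$. Hence $\zeta\ge(1-p)(1-q)-\PP[\cE^c]\gtrsim1$, while $N\theta^2=kt_p^2/(1+\kappa)\gtrsim H$. This completes the bounds up to constants.

For the exact constants, we may pass to a subsequence on which $\Lambda\to\infty$ or $\Lambda=O(1)$. In the first case, the same choice has $\zeta\to1$ and $N\theta^2\sim2H_r\sim2H$. In the second case, use the mechanisms built in Appendix~\ref{app:forge} for this source, with $\theta=(1-\delta)\sqrt{2H_*/N}$. Both data laws are within $o(1)$ of $\PP_{0,\pi_0}$, so $\zeta\to1$. By Eq.~\eqref{eq:cases}, $N\theta^2\sim2(1-\delta)^2H$. Since $\eta H\sim J\wedge H$ and $\delta$ is arbitrary, Eq.~\eqref{eq:mix} gives the constant $2$. \qed

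\subsection{Proof of Theorem~\ref{thm:forge}}\label{app:forge}

We need a bound on the correlation of two random sets. For $R\subset[m]$ of size $k=pm$, define the unit vector $\bx_R=(\one_R-p\one)/\sqrt{k(1-p)}$. Define $\by_C\in\RR^n$ in the same way.

\begin{lemma}[Correlation of Random Sets]\label{lem:overlap}
Let $R,R'$ be independent uniform $k$-subsets of $[m]$, and let $\rho=\langle\bx_R,\bx_{R'}\rangle$. Fix $\gamma\in(0,1]$. If $p=k/m$ is small enough in terms of $\gamma$, then for all $0\le K\le H_r/(10\gamma)$,
\[
\EE\big[e^{K\rho^2}\one_{|\rho|\le\gamma}\big]\le1+20\gamma K/H_r .
\]
\end{lemma}

\begin{proof}
We have $\rho=(|R\cap R'|-kp)/(k(1-p))$. The moment generating function of the hypergeometric variable $|R\cap R'|$ is at most that of $\mathrm{Bin}(k,p)$~\cite[Theorem 4]{Hoe}, and hence at most that of $\mathrm{Poisson}(kp)$. The Chernoff bound gives
\[
\PP\big[\big||R\cap R'|-kp\big|\ge s\big]\le2\exp\Big(-\frac s2\log\Big(1+\frac s{kp}\Big)\Big).
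\]
Let $0\le y\le\gamma$ and $s=ky/2$. By concavity, $\log(1+\frac y{2p})\ge\frac y\gamma\log(1+\frac\gamma{2p})$, which is at least $\frac{4y}{5\gamma}\log\frac1p$ for small $p$. So $\PP[|\rho|\ge y]\le2e^{-K_0y^2}$, where $K_0=H_r/(5\gamma)\ge2K$. The expectation is therefore at most $1+\int_0^\infty2Ke^{-(K_0-K)z}\,dz\le1+4K/K_0$.
\end{proof}

The main step does not involve the source.

\begin{prop}[Selecting a Shifted Block]\label{prop:shift}
Let $\theta=(1-\delta)\sqrt{2H_*/N}$. In the sparse regime there is $\pi\in\Pi$ under which $(M,Z_{RC})$ is within $o(1)$ in total variation of $(M,\theta\one\one^T+G_{RC})$, where $G$ is independent of $M$.
\end{prop}

\begin{proof}
It suffices to construct a pair $(M,Z')$, with $M$ correctly distributed, that has two properties.
\begin{itemize}
\item[(a)] Outside a set of masks of probability $o(1)$, the entries of $Z'_{RC}$ given $M$ are i.i.d.\ $\mathcal N(\theta,1)$.
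\item[(b)] The marginal law of $Z'$ is within $o(1)$ in total variation of the law of $G$.
\end{itemize}
Indeed, by (b) we can draw an exactly standard Gaussian $Z$ given $Z'$ so that $\PP[Z\ne Z']\to0$. We let $\pi$ be the law of $(M,Z)$.

With probability $1-o(1)$, the sizes $|R|$ and $|C|$ are within a factor $1\pm\kappa$ of $k$ and $l$. We call such sizes \emph{typical}. Below we condition on one or both sizes, and take $Z'$ to be independent standard noise if they are not typical. By convexity of total variation, it is enough to prove (b) conditionally on an arbitrary sequence of typical sizes. Passing to subsequences, we may assume that $\Lambda=O(1)$ or $\Lambda\to\infty$.

\textbf{Case 1: $\Lambda=O(1)$.} Condition on $|R|$ and $|C|$, so that $R$ and $C$ are independent uniform subsets. In this case only, let $k,l,p,q$ denote the realized sizes and fractions. This changes $N,H_r,H_c$ by factors $1+o(1)$. Let $\Gamma$ be a constant with $H\le\Gamma(H_r\wedge H_c)$. Put
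\[
S_M=\bx_R\by_C^T,\qquad \lambda=\theta\sqrt{\frac{kl}{(1-p)(1-q)}},\qquad Z'=G+\lambda S_M .
\]
The matrix $\lambda S_M$ equals $\theta$ on $R\times C$, which gives (a). By Eq.~\eqref{eq:cases}, eventually $\lambda^2\le2(1-\delta)H$.

The density of $Z'$ relative to $G$ is $\cL=\EE_M\cL_M$, where $\cL_M(X)=\exp(\lambda\langle X,S_M\rangle-\lambda^2/2)$. Let $\xi=2(\sqrt k+\sqrt l)$, and truncate:
\[
\tilde\cL(X)=\EE_M\big[\cL_M(X)\,\one\{\|X_{RC}-\theta\one\one^T\|_2\le\xi\}\big]\le\cL(X).
\]
By Lemma~\ref{lem:gauss}, $\EE\tilde\cL(G)=\PP[\|G_{RC}\|_2\le\xi]\to1$. We show that $\limsup\EE\tilde\cL(G)^2\le1$. Then $\tilde\cL(G)\to1$ in $L^2$, and (b) follows because the total variation distance is $\EE(1-\cL)_+\le\EE(1-\tilde\cL)_+$.

Let $M'=(R',C')$ be an independent copy of $M$. Put $w_r=|R\cap R'|/k$ and $\rho_r=\langle\bx_R,\bx_{R'}\rangle=(w_r-p)/(1-p)$, and define $w_c,\rho_c$ likewise. Dropping the truncation for $M'$ and shifting $G$ by $\lambda S_M$ gives $\EE\tilde\cL(G)^2\le\EE_{M,M'}W$, where
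\[
W=e^{\lambda^2\rho_r\rho_c}\,\EE_G\big[\cL_{M'}(G)\,\one\{\|G_{RC}\|_2\le\xi\}\big].
\]
Fix $0<\gamma\le1/(10\Gamma)$ and split the pairs $(M,M')$ into two classes.

\emph{Pairs with $|\rho_r|\le\gamma$ and $|\rho_c|\le\gamma$.} Here $W\le e^{\lambda^2\rho_r\rho_c}\le e^{H\rho_r^2}e^{H\rho_c^2}$. By independence and Lemma~\ref{lem:overlap}, these pairs contribute at most $(1+20\gamma\Gamma)^2$.

\emph{All other pairs.} For small $p,q$, these satisfy $w_r>\gamma$ or $w_c>\gamma$. Let $S'$ be the restriction of $S_{M'}$ to $(R\cap R')\times(C\cap C')$. It has rank at most one, and $\|S'\|_F^2=(1-p)(1-q)w_rw_c\le1$. So $\langle G,S'\rangle\le\xi$ on the truncation event. Now $\cL_{M'}(G)$ is the product of $\exp(\lambda\langle G,S'\rangle-\lambda^2\|S'\|_F^2/2)$ and a nonnegative factor of mean one. Since $\lambda\xi=o(H)$ and $\rho_r\rho_c=w_rw_c+O(p+q)$, we have uniformly
\[
W\le\exp\big(\lambda^2\rho_r\rho_c+\lambda\xi-\tfrac12\lambda^2\|S'\|_F^2\big)\le\exp\big((1-\delta)Hw_rw_c+o(H)\big).
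\]
Next, $\PP[|R\cap R'|=j]\le\binom kjp^j$. So each of the at most $(k+1)(l+1)$ values of $(w_r,w_c)$ has probability at most $2^{k+l}e^{-w_rH_r-w_cH_c}$. Also $Hw_rw_c\le w_rH_r+w_cH_c$, and the right side is at least $\gamma H/\Gamma$. These pairs therefore contribute at most $\exp(-\delta\gamma H/\Gamma+o(H))\to0$.

Thus $\limsup\EE\tilde\cL(G)^2\le(1+20\gamma\Gamma)^2$. Letting $\gamma\to0$ completes this case.

\textbf{Case 2: $\Lambda\to\infty$.} Condition on $|C|=l'$ only, and let $t=\theta\sqrt{l'/(1-l'/n)}$. Then $t\by_C$ equals $\theta$ on $C$. By Eq.~\eqref{eq:cases}, eventually $t\le(1-\delta_1)t_*$, where $\delta_1=\delta/2$. Define
\[
s=\Big(1+\frac{\delta_1^2}4\Big)x_*,\qquad \epsilon=e^{-s^2/2},\qquad
f(z)=(1-\epsilon)\phi(z)+\frac\epsilon2\big(\phi(z-s)+\phi(z+s)\big).
\]
We claim that eventually
\begin{equation}\label{eq:dominate}
p\,\phi(z-t)\le f(z)\qquad\text{for all }z\in\RR .
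\end{equation}
The function $t\mapsto ts-t^2/2$ increases on $[0,s]$. Evaluate it at $(1-\delta_1)t_*$, and use Eq.~\eqref{eq:ids} and $t_*\le x_*$:
\[
ts-\frac{t^2}2\le\beta-\Big(\delta_1-\frac{\delta_1^2}4\Big)x_*t_*+\Big(\delta_1-\frac{\delta_1^2}2\Big)t_*^2
\le\beta-\frac{\delta_1^2}4x_*t_*\le\Big(1-\frac{\delta_1^2}4\Big)\beta .
\]
So eventually $pe^{ts-t^2/2}\le1/2$ and $\epsilon\le1/2$. It follows that
\[
\frac{p\,\phi(z-t)}{\phi(z)}\le\frac12e^{t(z-s)}\le\frac12+\frac12e^{s(z-s)}\le\frac{f(z)}{\phi(z)} .
\]
The middle step uses $t\ge0$ when $z\le s$, and $t\le s$ when $z>s$. This proves Eq.~\eqref{eq:dominate}.

Given $M$, draw the rows of $Z'$ independently as
\[
Z'_i=X_i\,\by_C+(I_n-\by_C\by_C^T)\bg_i,\qquad \bg_i\sim\mathcal N(0,I_n).
\]
Here $X_i$ is independent of $\bg_i$. It has density $\phi(\cdot-t)$ if $i\in R$, and density $(f-p\,\phi(\cdot-t))/(1-p)$ if $i\notin R$. The latter is nonnegative by Eq.~\eqref{eq:dominate}. A row in $R$ is $\mathcal N(t\by_C,I_n)$, which gives (a).

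After averaging over $R$, the $X_i$ are i.i.d.\ with density $f$ and independent of $C$. So the law of $Z'$ has a second description. Independently of $C$, place each row in an exceptional set $T$ with probability $\epsilon$. Rows outside $T$ are standard Gaussian. Rows in $T$ are $\mathcal N(\pm s\by_C,I_n)$, with independent fair signs.

Given $T$, the density of $Z'$ relative to $G$, at a matrix with rows $\bz_i$, is $\EE_C\prod_{i\in T}e^{-s^2/2}\cosh(s\langle\bz_i,\by_C\rangle)$. With $\rho_c=\langle\by_C,\by_{C'}\rangle$ for an independent copy $C'$, its second moment is
\[
\EE\cosh(s^2\rho_c)^{|T|}\le\EE\exp\big(\tfrac12|T|s^4\rho_c^2\big).
\]
By Eq.~\eqref{eq:ids} and $x_*\to\infty$,
\[
\EE|T|\,s^4=\frac{H_c}\beta\,s^4e^{-(s^2-x_*^2)/2}=o(H_c).
\]
By Markov's inequality, $|T|s^4=o(H_c)$ with probability $1-o(1)$. For such $T$, apply Lemma~\ref{lem:overlap} to the columns with $\gamma=1$, noting that $l'\log(n/l')\sim H_c$. The second moment is $1+o(1)$. Averaging over $T$ proves (b).
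\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:forge}]
Take the source of Lemma~\ref{lem:hard} and $\Delta=\Delta_\theta$, with $\theta$ as in Proposition~\ref{prop:shift}. Both norm bounds hold. Let $\pi_-$ be the mechanism of Proposition~\ref{prop:shift}, and obtain $\pi_+$ from it by negating $Z$. Unless $1\in R$ or $1\in C$, which has probability at most $p+q\to0$, we have $\Delta_{RC}=\theta\one\one^T$. So under $\pi_\pm$ the pair $(M,(Z\pm\Delta)_{RC})$ is within $o(1)$ of $(M,G_{RC})$. Adding $Q_{RC}$ to both does not change the distance.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:conf}}

Since $\PP[\cE]\to1$, we may define $\cS$ arbitrarily outside $\cE$. We have
\[
H_*=H_c+H_r\big(\sqrt{1+\Lambda/\beta}-\sqrt{\Lambda/\beta}\big)^2 .
\]
So there is $c_0=c_0(\delta)>0$ such that $\Lambda\le c_0\beta$ implies $(1+\delta/2)\sqrt H\le(1+3\delta/4)\sqrt{H_*}$.

\paragraph{The case $\Lambda\le c_0\beta$.} Let $\cS$ be the max-norm ball of radius $(1+\delta/2)\tau\sqrt{2H}$ around $\hat Q_{\rm LS}$. For a fixed $M\in\cE$, Eq.~\eqref{eq:fixedmask} and Lemma~\ref{lem:gauss} show that $\|E_M(Z)\|_{\max}$ exceeds this radius with probability at most $\exp(-(1+\delta/2-o(1))^2H)$. The bound $\sum_{j\le y}\binom mj\le(em/y)^y$ shows that $\cE$ contains at most $e^{(1+o(1))H}$ masks. A union bound involves only the law of $Z$, and so gives coverage under every mechanism. Under $\pi_0$, Eq.~\eqref{eq:fixedmask} gives $\|\hat Q_{\rm LS}-Q\|_{\max}=o(\tau\sqrt H)$ with probability $1-o(1)$. The bound on the radius follows.

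\paragraph{The case $\Lambda>c_0\beta$.} Let $\cS$ be the Tail Confidence Set. Now $\Lambda\to\infty$ and $B/m=\Lambda^2\beta e^{-\beta-\Lambda}\to0$, so the level $x$ exists. Moreover $\log(m/B)\sim x_*^2/2=O(\Lambda)$. Put
\[
\Psi(t)=\EE(|g+t|-x)_+^2,\qquad\text{so that}\qquad m\Psi(0)=B .
\]
Since $\log\Psi(0)\sim-x^2/2$, we have $x\sim x_*$. The function $D$ is the Euclidean distance to a cube, so it is convex and $1$-Lipschitz. We need two lemmas.

\begin{lemma}[Uniform Concentration]\label{lem:net}
Let $G$ be $r\times d$ with $r\le m$, and let $F\subseteq\RR^r$ be a fixed subspace of dimension at most $d$. Eventually, with probability at least $1-e^{-B/3}$, all unit vectors $\bw\in\RR^d$ and all $\bt\in F$ with $\|\bt\|_2\le\sqrt m$ satisfy
\[
\Big|D(G\bw+\bt)-\Big(\sum_{i=1}^r\Psi(t_i)\Big)^{1/2}\Big|\le7\sqrt B .
\]
\end{lemma}

\begin{proof}
For fixed $\bw,\bt$, the second term is the $L^2$ norm of the first. By Lemma~\ref{lem:gauss}, they differ by at most $1+\sqrt B$ with probability at least $1-2e^{-B/2}$.

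Take a $\sqrt{B/m}$-net for $\bw$ and a $\sqrt B$-net for $\bt$. There are at most $(9m/B)^d=e^{O(d\Lambda)}$ pairs, which is $e^{o(B)}$ because $d\le H_c$. Also $\|G\|_2\le3\sqrt m$ with probability at least $1-e^{-m/2}$. On this event, moving to the nearest pair changes the first term by at most $4\sqrt B$ and the second by at most $\sqrt B$. A union bound completes the proof.
\end{proof}

\begin{lemma}[Shifts Create Tail Mass]\label{lem:tail}
Let $c_1=\sqrt{c_0/(1+c_0)}$, $\delta_2=c_1\wedge(\delta/2)$ and $t=(1+\delta_2)t_*$. Then $k\Psi(t)/B\to\infty$. Moreover, every $\bt\in\RR^r$ with $\|\bt\|_2^2=rt^2$ satisfies $\sum_i\Psi(t_i)\ge r\Psi(t)$.
\end{lemma}

\begin{proof}
We have $x_*-t_*=\sqrt{2\Lambda}\ge c_1x_*$. By Eq.~\eqref{eq:ids} and $t_*\le x_*$,
\[
x_*t-\frac{t^2}2=\beta+\delta_2t_*(x_*-t_*)-\frac{\delta_2^2t_*^2}2\ge\Big(1+\frac{c_1\delta_2}2\Big)\beta .
\]
Replacing $x_*$ by $x$ on the left changes it by $o(x_*t_*)=o(\beta)$. Next,
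\[
\Psi(t)\ge\int_0^\infty y^2\phi(y+x-t)\,dy\ge e^{xt-t^2/2}\int_0^\infty y^2\phi(y+x)\,dy=\tfrac12e^{xt-t^2/2}\,\Psi(0).
\]
Hence $k\Psi(t)/B=p\Psi(t)/\Psi(0)\ge\frac12e^{xt-t^2/2-\beta}\to\infty$.

The function $\Psi$ is even, and $\Psi''(y)=2\,\PP[|g+y|>x]$ is nondecreasing for $y\ge0$. So $\Psi'(y)/y$ is nondecreasing, which means that $y\mapsto\Psi(\sqrt y)$ is convex. The second claim is Jensen's inequality.
\end{proof}

\emph{Coverage.} At most $(en/(2l))^{2l}=e^{O(H_c)}=e^{o(B)}$ column sets $C$ occur in $\cE$. For each of them, let the columns of $O_C$ be an orthonormal basis of $\col(V_C)$. Apply Lemma~\ref{lem:net} to $Z_{[m]C}O_C$ with $F=\{0\}$, and take a union bound. With probability $1-o(1)$,
\[
D(Z_{[m]C}\,\bv)\le8\sqrt B\qquad\text{for all such }C\text{ and all unit }\bv\in\col(V_C).
\]
This event involves only $Z$, so its probability is the same under every mechanism. Deleting coordinates cannot increase $D$. Hence $Q$ satisfies Eq.~\eqref{eq:set} on this event, whichever mask in $\cE$ is selected.

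\emph{Radius.} Under $\pi_0$, condition on $M\in\cE$. Then $Z_{RC}O_C$ is standard Gaussian, and we apply Lemma~\ref{lem:net} to it with $F=\col(U_R)$. Suppose that its conclusion holds and that $Q\in\cS$. This has overall probability $1-o(1)$.

Let $Q'=U\Theta'V^T\in\cS$, let $\bv\in\col(V_C)$ be a unit vector, and put $\bt=(Q-Q')_{RC}\,\bv\in F$. Both $D(Z_{RC}\bv)$ and $D(Z_{RC}\bv+\bt)$ are at most $8\sqrt B$. By convexity, so is $D(Z_{RC}\bv+\bt')$ for every $\bt'$ on the segment from $0$ to $\bt$.

Suppose that $\|\bt\|_2\ge t\sqrt{|R|}$, with $t$ from Lemma~\ref{lem:tail}. Choose $\bt'$ on the segment with $\|\bt'\|_2^2=|R|t^2$. This is $O(k\beta)=o(m)$, so Lemma~\ref{lem:net} applies to $\bt'$. Together with Lemma~\ref{lem:tail}, it eventually gives
\[
D(Z_{RC}\bv+\bt')\ge\sqrt{|R|\Psi(t)}-7\sqrt B>8\sqrt B,
\]
a contradiction.

The row space of $(Q-Q')_{RC}$ lies in $\col(V_C)$, so we have shown that $\|U_R(\Theta-\Theta')V_C^T\|_2\le t\sqrt{|R|}$. Using $M\in\cE$ and $kt_*^2\le2H_*$, we conclude that
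\[
\|Q'-Q\|_{\max}\le ab\,\|\Theta-\Theta'\|_2\le\frac{ab\,t\sqrt{|R|}}{(1-\kappa)\sqrt{pq}}
\le\Big(1+\frac\delta2+o(1)\Big)\tau\sqrt{2H_*}.
\]
None of the probabilities above depends on $Q$, so the proof is complete. \qed

\end{document}
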